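# NONCONVEX STOCHASTIC APPROXIMATION IN FIXED DIMENSION: THE MINIMAX COST OF FINDING A STATIONARY POINT WITH 24 OR MORE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Training a neural network controller without a model of the plant means reducing a nonconvex loss from noisy measurements of its values. This paper determines how many measurements are needed, in the worst case, to bring the gradient norm of a smooth loss below a small level $\epsilon$. The loss is defined on all of $\mathbb R^p$, is bounded below, and has bounded first and $q$th derivatives. The noise is Gaussian. For every fixed $p\ge24$ and $q\ge2$, the number has exact order $\epsilon^{-3q/(q-1)}$. For $q=2,3$ the dependence on $p\ge24$ is exactly $p^2$, and the optimum is attained by the smoothed simultaneous perturbation algorithm of Spall and Cristion, run with constant gains and averaged iterates. The same construction gives the exact order in $\epsilon$ for noisy gradients when $p\ge16$ and for noise-free derivatives when $p\ge8$. In particular, for $q=2$ no randomized method improves on the order $\epsilon^{-2}$ of gradient descent in $\mathbb R^8$.

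*Key words and phrases:* Stochastic approximation, simultaneous perturbation, gradient smoothing, nonconvex optimization, minimax lower bound.

## 1. Introduction

### 1.1. Scope of paper

This paper concerns the limits of weight estimation when the loss has no convenient shape. It has three goals:

1. to prove lower bounds, valid for all sequential procedures in a fixed dimension, on the cost of finding an approximately stationary point;
2. to show that gradient smoothing attains the bounds for noisy measurements when the second or third derivative is bounded;
3. to show that the exponents are exact for every order of smoothness, and that for noisy loss values some restriction on the dimension is necessary.

The first goal is the main contribution.

### 1.2. Stochastic approximation without convexity

Spall and Cristion (S&C) (1994) train a neural network controller by simultaneous perturbation stochastic approximation (SPSA; Spall (1992)). The plant is unknown, so only noisy values of the loss are available. They average the gradient estimates across iterations and present this as a first step toward an accelerated method. Their convergence theorem assumes a bounded third derivative and a gradient that always points away from one weight vector. The second assumption excludes all other stationary points and can seldom be checked for a network. Two questions arise. How fast can any method be without that assumption, and how much of this speed does smoothing deliver?

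Under strong convexity the optimal rates are classical (Polyak and Tsybakov (1990)). See Shamir (2013), Rajaraman and Han (2026), and Loginov et al. (2026) for the roles of dimension and smoothness in derivative-free optimization.

Without convexity, the usual aim is a point with gradient norm at most $\epsilon$ (Ghadimi and Lan (2013)). Akhavan, Chzhen, Pontil and Tsybakov (2024) reach one with order $\epsilon^{-(4q-2)/(q-1)}$ noisy values under smoothness of order $q$. This is $\epsilon^{-5}$ when $q=3$. The momentum analyses of Cutkosky and Mehta (2020) and Cutkosky, Mehta and Orabona (2023) lead to the better order $\epsilon^{-9/2}$; see also Liu, Wan, Ye and Lui (2026). We claim no priority for that upper bound.

### 1.3. The fixed-dimension problem

Sharp lower bounds are known for exact derivatives (Carmon, Duchi, Hinder and Sidford (2020)) and for stochastic gradients (Arjevani et al. (2023)). These constructions use a new coordinate for each unit of progress, so their dimension grows as a power of $1/\epsilon$. They do not cover the usual regime of stochastic approximation (SA), in which the number of weights is fixed while data accumulate.

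In low dimension, faster methods do exist. Vavasis (1993) and Bubeck and Mikulincer (2020) improve on gradient descent on a cube. Chewi, Bubeck and Salim (2023) show that function values or randomization improve on it on the line. Hollender and Zampetakis (2023) find the deterministic order $\epsilon^{-1}$ in the plane. To our knowledge, it was open whether such gains persist in every fixed dimension.

The main result here is that on $\mathbb R^p$ they do not. Let $M$ bound the $q$th derivative, let $D$ bound the initial excess loss, and let $\sigma$ be the noise level. Put
$$h=(\epsilon/M)^{1/(q-1)},\qquad T=\frac{D}{\epsilon h}.\tag{1.1}$$
For small $\epsilon$, under the conditions of Subsection 2.1, the minimax numbers of measurements have the following orders.

| Measurement | Dimension | Order | $q=2$ | $q=3$ |
|---|---|---|---|---|
| Noisy loss value | $p\ge24$ | $Tp^2\sigma^2/(\epsilon h)^2$ | $p^2\epsilon^{-6}$ | $p^2\epsilon^{-9/2}$ |
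| Noisy gradient | $p\ge16$ | $Tp\sigma^2/\epsilon^2$ | $p\,\epsilon^{-4}$ | $p\,\epsilon^{-7/2}$ |
| Exact derivatives | $p\ge8$ | $T$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ |

No logarithmic factors are lost. The constants depend only on $q$, except that the upper constants in the first two rows also depend on $p$ when $q\ge4$.

Section 2 specifies the problem. Section 3 constructs the hard losses, and Section 4 proves the lower bounds. Section 5 gives the matching algorithms, and Section 6 discusses what remains open.

## 2. Background Material: Measurement Models and Information Inequalities

Subsection 2.1 defines the quantities studied. Subsection 2.2 recalls three standard facts.

### 2.1. Losses and measurements

Vectors carry the Euclidean norm and higher derivatives the operator norm. Fix an integer $q\ge2$ and positive numbers $M,B,D$. We consider $q$ times continuously differentiable losses $L:\mathbb R^p\to\mathbb R$, with gradient $g$, that satisfy:

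**C.1.** $\|\nabla^qL(\theta)\|\le M$ for all $\theta$.

**C.2.** $L(0)-\inf L\le D$.

**C.3.** $\|g(\theta)\|\le B$ for all $\theta$.

Condition C.1 with $q=3$ is a global form of the smoothness condition of S&C. Condition C.2 replaces their assumption on the direction of the gradient. The constant in C.3 affects only how small $\epsilon$ must be.

A measurement at $\theta$ has one of three forms.

- **KW** (Kiefer–Wolfowitz): $L(\theta)$ plus independent $N(0,\sigma^2)$ noise.
- **RM** (Robbins–Monro): $g(\theta)$ plus independent $N(0,\sigma^2I_p)$ noise.
- **EX** (exact): $L(\theta)$ and all its existing derivatives at $\theta$.

Here $\sigma>0$. A procedure chooses its design points anywhere in $\mathbb R^p$, sequentially and possibly at random, and then reports a point $\hat\theta$. Let $n_{\rm KW}(\epsilon)$ be the least $n$ for which some procedure with at most $n$ KW measurements has
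$$\mathbb P(\|g(\hat\theta)\|\le\epsilon)\ge1/2$$
for every loss satisfying C.1–C.3. Define $n_{\rm RM}$ and $n_{\rm EX}$ likewise.

### 2.2. Relative entropy

Let $\mathbb P_1,\mathbb P_2$ be two joint laws of a hidden variable and the run of one procedure. Suppose that under $\mathbb P_i$ the hidden variable has law $\Omega_i$, and the $k$th measurement is conditionally normal with mean $\mu_{ik}$ and covariance $\nu^2I$. The chain rule gives
$${\rm KL}(\mathbb P_1\|\mathbb P_2)={\rm KL}(\Omega_1\|\Omega_2)+\frac1{2\nu^2}\,\mathbb E_1\sum_k\|\mu_{1k}-\mu_{2k}\|^2.\tag{2.1}$$
For any event $\mathcal B$, Pinsker's inequality and data processing give
$$|\mathbb P_1(\mathcal B)-\mathbb P_2(\mathcal B)|\le\sqrt{{\rm KL}(\mathbb P_1\|\mathbb P_2)/2},\tag{2.2}$$
$$\mathbb P_1(\mathcal B)\le\frac{{\rm KL}(\mathbb P_1\|\mathbb P_2)+\log2}{\log(1/\mathbb P_2(\mathcal B))}.\tag{2.3}$$
See Tsybakov (2009, Ch. 2) for background.

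## 3. Construction of the Hard Loss Functions

Subsection 3.1 explains the idea and fixes the scales. Subsection 3.2 builds the recursive component, and Subsection 3.3 assembles the loss.

### 3.1. The difficulty and an overview of the construction

Write a point of $\mathbb R^p$ as $(\tau,y)$ with $y\in\mathbb R^d$ and $d=p-1$. We call $\tau$ time. The loss will increase with $\tau$ except along a hidden descending valley. Hidden paths go back to Aldous (1983), and a clock coordinate is used for discrete local search by Zhang (2009).

Smoothness creates an obstacle. With bounded second derivatives, a valley of depth $A$ has width at least of order $\sqrt A$, and its walls give a signal of size $A$. A deep valley can therefore be followed in long strides with few measurements.

Our remedy is to store the accumulated depth. The valley opens into a wide room, and a new valley, narrow and shallow, starts on the floor of that room. The room ends in a flat wall with one small door, placed wherever the shallow valley ends. The shallow valley is built in the same way from smaller rooms.

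Fix a smooth nondecreasing function $\lambda$ equal to 0 on $(-\infty,1/4]$ and to 1 on $[3/4,\infty)$. Fix a smooth function $\phi$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$, with $\phi'<0$ in between. Define the bump
$$\psi_{c,R}(y)=\phi(\|y-c\|^2/R^2).$$
It equals 1 within distance $R/2$ of $c$ and vanishes beyond distance $R$. For an absolute constant $\kappa_0>0$,
$$R\,\|\nabla_y\psi_{c,R}\|\ge\kappa_0\quad\text{wherever }1/8\le\psi_{c,R}\le3/4.\tag{3.1}$$

For a large absolute constant $r_0$, define
$$r_{j+1}=r_j^{5/4},\qquad m_j=r_{j+2}=r_j^{1.5625},\qquad \ell_0=m_0,$$
$$N_j=\lceil r_j^{1.58}/\ell_{j-1}\rceil,\qquad \ell_j=N_j\ell_{j-1}+3m_j\qquad(j\ge1).$$
For $j\ge1$ we have $r_j^{1.58}\le\ell_j\le r_j^{1.58}+\ell_{j-1}+3m_j$. Hence $r_0$ can be taken so large that
$$r_{j+1}\ge8r_j,\qquad m_j\le\ell_j\le2r_j^{1.58},\qquad 5\ell_{j+1}\le10r_j^{1.975}\le r_j^2,\tag{3.2a}$$
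$$\sum_{j\ge1}\frac{3m_j}{\ell_j}\le\frac12,\qquad \eta:=16\sum_{j\ge1}r_j^{-0.007}\le e^{-30}.\tag{3.2b}$$
The constants $\kappa,C,C_k$ in this section do not depend on $d$, $j$ or $r_0$.

### 3.2. Passages

A *passage of level $j$* is a function $V(\tau,y)$ on $[0,\ell_j]\times\mathbb R^d$. It has an entrance $z$, an exit $z'$ and a load $A$, subject to
$$\|z-z'\|\le r_{j+2}/2,\qquad A\ge r_j,\qquad A+2\ell_j\le5\ell_{j+1}.\tag{3.3}$$
During a stage of length $m_j$ that starts at time $\tau_0$, we write $s=\lambda((\tau-\tau_0)/m_j)$ and $[x,x']=(1-s)x+sx'$.

A passage of level 0, called a *leaf*, has a single stage:
$$V=(A+2\tau)\,\psi_{[z,z'],\,r_0}.$$

For $j\ge1$, let $A'=A-r_j$ and $N=N_j$. Put $z_0=z$ and $z_i=z+r_{j+1}\xi_i/4$ for $1\le i\le N$, where each $\xi_i$ lies in the unit ball. The passage has four consecutive stages, of lengths $m_j$, $N\ell_{j-1}$, $m_j$ and $m_j$.

**I. Opening the room.**
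$$V=A'\psi_{z,[r_j,r_{j+1}]}+(r_j+2\tau)\,\psi_{z,[r_j,r_{j-1}]}.$$

**II. Crossing the room.** For $1\le i\le N$, on the interval of length $\ell_{j-1}$ starting at $\tau_i=m_j+(i-1)\ell_{j-1}$,
$$V=A'\psi_{z,r_{j+1}}+V_i(\tau-\tau_i,y).$$
Here the *child* $V_i$ is a passage of level $j-1$ from $z_{i-1}$ to $z_i$ with load $r_j+2\tau_i$. It satisfies (3.3), since $\|z_i-z_{i-1}\|\le r_{j+1}/2$ and $r_j+2\ell_j\le5\ell_j$.

**III. Closing the room.**
$$V=A'\{(1-s)\psi_{z,r_{j+1}}+s\,\psi_{z_N,r_j}\}+(r_j+2\tau)\,\psi_{z_N,r_{j-1}}.$$

**IV. Moving to the exit.** With $c=[z_N,z']$,
$$V=A'\psi_{c,r_j}+(r_j+2\tau)\,\psi_{c,[r_{j-1},r_j]}.$$

We call the multiples of $\psi_{z,r_{j+1}}$ in stages II and III the *room terms*. In stage III the room fades out in place. If it shrank gradually, its walls would lead a procedure to the door.

**Lemma 1.** *Every passage is infinitely differentiable and has the following properties.*

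*(a) Near $\tau=0$ it equals $(A+2\tau)\psi_{z,r_j}$, and near $\tau=\ell_j$ it equals $(A+2\tau)\psi_{z',r_j}$.*

*(b) $0\le V\le A+2\tau$. The function $V(\tau,\cdot)$ is supported within distance $r_{j+1}$ of $(1-s_j(\tau))z+s_j(\tau)z'$, where $s_j$ is a continuous function into $[0,1]$ that depends only on $j$.*

*(c) $\|\nabla(\tau-V)\|\ge\kappa>0$ everywhere.*

*(d) $\|\nabla^kV\|\le C_k$ for $k\ge2$, and $\|\nabla V\|\le C_1(A+2\ell_j)^{0.495}$.*

**Proof.** We use induction on $j$. Since $s$ is constant near the ends of each stage, (a) holds and adjacent formulas agree near their common endpoint. This gives smoothness.

The size bound in (b) follows from the formulas. The children are supported within distance $r_{j+1}/4+r_j<r_{j+1}/2$ of $z$, so we may take $s_j=0$ in stages I–III. In stage IV the center $c$ is within $r_{j+1}/4$ of $[z,z']$, so we may take $s_j=s$. The same choice serves for a leaf.

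For (c), first consider a leaf, stage I or stage IV. There
$$V=A'\psi_{c,R_1}+Q\psi_{c,R_2},\qquad A'\ge0,\quad \dot Q=2,\quad Q\ge R_2,$$
with $A'=0$ for a leaf. The center and radii change by at most $m_j$ during the stage, so their speeds are bounded by an absolute constant. Hence $|\partial_\tau\psi_{c,R}|\le C\|\nabla_y\psi_{c,R}\|$ for both bumps.

The $y$-gradients of the two bumps are nonpositive multiples of $y-c$, so they cannot cancel. It follows that
$$|\partial_\tau(\tau-V)-(1-2\psi_{c,R_2})|\le C\|\nabla_yV\|,\qquad \|\nabla_yV\|\ge R_2\|\nabla_y\psi_{c,R_2}\|.\tag{3.4}$$
If $1/8\le\psi_{c,R_2}\le3/4$, then (3.1) gives $\|\nabla_yV\|\ge\kappa_0$. Otherwise $|1-2\psi_{c,R_2}|\ge1/2$, and (3.4) gives $(1+C)\|\nabla(\tau-V)\|\ge1/2$.

In stage II the room term is constant where $\|y-z\|<r_{j+1}/2$, and the induction hypothesis applies there. Elsewhere the child vanishes and $\partial_\tau(\tau-V)=1$.

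In stage III the expression in braces equals 1 where $\|y-z_N\|<r_j/2$, and the argument for (3.4) applies to the last term. Elsewhere the last term vanishes. Since $\psi_{z_N,r_j}\le\psi_{z,r_{j+1}}$, we then have $\partial_\tau V\le0$ and $\partial_\tau(\tau-V)\ge1$. This proves (c) with one $\kappa$ for all levels.

For (d), each displayed bump has radius $R\le m_j$. The $k$th time derivatives of its center and radius are at most $C_km_j^{1-k}\le C_kR^{1-k}$. Rescaling $(\tau,y)$ by the current radius shows that
$$\|\nabla^k\psi_{c,R}\|\le C_kR^{-k}.$$
The same bound holds after multiplication by $s$ or $1-s$. These constants are free of $d$ because we use operator norms.

The remaining coefficient $Q$ of each bump is affine in $\tau$ with slope 0 or 2. Either $Q\le5\ell_{j+1}$ and $R\ge r_j$, or $Q\le5\ell_j$ and $R\ge r_{j-1}$. In both cases $Q\le10R^{1.975}$ by (3.2a). The $k$th derivative of the term is therefore at most
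$$C_k(QR^{-k}+R^{1-k}).\tag{3.5}$$
For $k\ge2$ this is bounded. For $k=1$ it is at most $C(A+2\ell_j)^{0.495}$, because $Q\le A+2\ell_j$ and $1-1/1.975<0.495$.

Finally, in stage II the derivatives of the room term and those of the child have disjoint supports. The constants therefore do not accumulate across levels. ∎

### 3.3. The complete loss

Given $t\ge\ell_0$, choose $J$ with $\ell_J\le t<\ell_{J+1}$. Put
$$N=\lfloor t/\ell_J\rfloor,\qquad \ell=N\ell_J\in[t/2,t],\qquad W=r_{J+2}\le\ell.$$
Let $\chi(x)=\int_0^x\lambda$, and define
$$Q(\tau)=r_J+2\chi(\tau+W)-2\chi(\tau-\ell).$$
Then $Q$ is nondecreasing, $r_J\le Q\le5\ell$, and $\dot Q=2$ on $[1-W,\ell+1/4]$.

Set $z_0=0$ and $z_i=W\xi_i/4$ for $1\le i\le N$, with $\xi_i$ in the unit ball, and write $z^*=z_N$. Define $V$ on all of $\mathbb R^p$ as follows.

- For $\tau\le0$, let $V=Q\psi_{0,r_J}$.
- On $[0,\ell]$, let $V$ consist of $N$ consecutive passages of level $J$. The $i$th runs from $z_{i-1}$ to $z_i$ with load $Q((i-1)\ell_J)$.
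- For $\tau\ge\ell$, let $V=Q\psi_{z^*,r_J}$.

The passages satisfy (3.3), and the pieces join smoothly. The loss is
$$F=U-V,\qquad U(\tau,y)=\tau+\chi\big(\chi(\|y\|)-2\tau-W\big).$$

**Lemma 2.** *After adjusting the constants,*
$$F(0)-\inf F\le6t,\qquad \|\nabla F\|\le C_1t^{0.495},\qquad \|\nabla^kF\|\le C_k\quad(k\ge2).$$
*Moreover, $\|\nabla F(\tau,y)\|\ge\kappa$ unless $\|y-z^*\|\le r_J$. The number $K$ of leaves is at least $t/(4\ell_0)$.*

**Proof.** Since $\chi(x)\ge\max(0,x-1)$, we have $U\ge-(W+1)/2\ge-\ell$. Together with $V\le5\ell$ and $F(0)\le0$, this gives the first bound. All derivatives of $U$ and $Q$ of positive order are bounded independently of $d$, and $Q\le10r_J^{1.975}$. The derivative bounds thus follow from Lemma 1(d) and its proof.

For the lower bound on the gradient, write $u=\lambda(\chi(\|y\|)-2\tau-W)$. Then
$$\nabla U=\big(1-2u,\ u\,\lambda(\|y\|)\,y/\|y\|\big).$$

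Suppose $\tau\ge0$. If $\|y\|\ge W/2$, then $V$ vanishes nearby and $\|\nabla F\|^2=(1-2u)^2+u^2\ge1/5$. If $\|y\|<W/2$, then $U=\tau$ nearby. In that case Lemma 1(c) covers $\tau\le\ell$, and $\partial_\tau F=1$ when $\tau>\ell$ and $\|y-z^*\|>r_J$.

If $\tau\le1-W$, then $u=1$ and $\partial_\tau F\le-1$.

It remains to treat $1-W\le\tau\le0$. With $\psi=\psi_{0,r_J}$ we have $\partial_\tau F=1-2u-2\psi$, and both terms of $\nabla_yF$ are nonnegative multiples of $y$. There are three cases.

- If $\psi>3/4$, then $\partial_\tau F\le-1/2$.
- If $1/8\le\psi\le3/4$, then $\|\nabla_yF\|\ge\kappa_0$ by (3.1).
- If $\psi<1/8$, then $\|\nabla_yF\|\ge u$ and $\partial_\tau F\ge3/4-2u$. One of these is at least $1/4$.

Finally, (3.2b) gives $K\ell_0=\ell\prod_{j=1}^J(1-3m_j/\ell_j)\ge\ell/2\ge t/4$. ∎

## 4. The Lower Bound for Arbitrary Procedures

Subsection 4.1 shows that little can be seen beyond a leaf whose exit is unknown. Subsection 4.2 shows that a procedure with too few measurements must neglect some leaf, and fails as a result.

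### 4.1. Cutting the valley at a leaf

Every passage, at every level, has one vector $\xi$ that specifies its exit. From now on these vectors are independent and uniform on the unit ball. All time intervals and loads are nonrandom.

Fix a leaf $v$. For $0\le j\le J$, let $u_j$ be the passage of level $j$ containing $v$, and let $e_j$ be the time at which $u_j$ ends. Let $e_{-1}$ be the time at which $v$ begins, and put $e_{J+1}=\infty$. For $0\le j\le J+1$, *zone $j$* of $v$ is the slab $e_{j-1}<\tau\le e_j$.

Call the vector of a passage *old* if that passage ends by time $e_{-1}$, and *fresh* otherwise. The vectors of $u_0,\dots,u_J$ are fresh, as is the vector defining $z^*$.

The entrance of each $u_j$ is the origin, the entrance of its parent, or the exit of the preceding passage in its chain. By downward induction, all these entrances depend only on old vectors. Hence so do $F$ and its derivatives on $\tau\le e_{-1}$. In zone 0, a fresh vector enters only through the leaf $v$ itself.

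For $\tau>e_0$, write
$$F=F_v-H_v,$$
where $F_v$ is $U$ minus the room terms of $u_1,\dots,u_J$. Both functions are smooth on $\tau>e_0$, and $F_v$ depends only on old vectors.

**Lemma 3.** *Let $x$ be a fixed point in zone $j\ge1$. Then $|H_v(x)|\le r_j^2$ and $\|\nabla H_v(x)\|\le r_j$. Given the old vectors, the probability that $x$ lies in the support of $H_v$ is at most*
$$\pi_j=(8r_j^{-1/4})^d.$$

**Proof.** Near $x=(\tau,y)$, the function $H_v$ is one of the following.

- A passage of level $j-1$ that comes after $u_{j-1}$ in the same chain. Its entrance and exit are both given by fresh vectors.
- The two terms centered at $z_N$ in stage III of $u_j$. The vector defining $z_N$ is fresh.
- Stage IV of $u_j$. The vectors defining $z_N$ and $z'$ are both fresh.
- The final term $Q\psi_{z^*,r_J}$, if $j=J+1$.

In each case $|H_v|\le5\ell_{j+1}\le r_j^2$. Lemma 1(d) and the termwise bound (3.5) give $\|\nabla H_v\|\le C(10r_j^{1.975})^{0.495}$. This is at most $r_j$ once $r_0$ is large enough, which we assume.

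By Lemma 1(b) and the displayed formulas, $x$ can lie in the support only if $y$ is within $r_j$ of a certain center. That center is a convex combination, with nonrandom weights, of one or two points. Given the old vectors, these points are independent and uniform on balls of radius at least $r_{j+1}/4$.

One point has weight at least $1/2$. After conditioning on the other, the center is uniform on a ball of radius at least $r_{j+1}/8$. The required probability is thus at most $(8r_j/r_{j+1})^d=\pi_j$. ∎

### 4.2. The number of measurements required

We can now state and prove the main result. Recall $h$ and $T$ from (1.1).

**Theorem 1.** *For each $q\ge2$ there are $c_q>0$ and $\epsilon_0=\epsilon_0(q,M,B,D)>0$ such that, for all $\epsilon\le\epsilon_0$ and $\sigma>0$,*
$$n_{\rm KW}(\epsilon)\ge c_q\,T\,\frac{p^2\sigma^2}{(\epsilon h)^2}\qquad\text{if }p\ge24,$$
$$n_{\rm RM}(\epsilon)\ge c_q\,T\,\frac{p\sigma^2}{\epsilon^2}\qquad\text{if }p\ge16,$$
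$$n_{\rm EX}(\epsilon)\ge c_q\,T\qquad\text{if }p\ge8.$$

**Proof.** *Step 1: Scaling.* With the constants of Lemma 2, put
$$h'=(2C_q/\kappa)^{1/(q-1)}h,\qquad t=\frac{\kappa D}{12\epsilon h'},\qquad L(\theta)=\frac{2\epsilon h'}{\kappa}F(\theta/h').$$
For small $\epsilon$ we have $t\ge\ell_0$, and Lemma 2 gives C.1 and C.2. Since $t=O(\epsilon^{-2})$, it also gives $\|g\|=O(\epsilon^{0.01})$ uniformly in $p$. So C.3 holds for small $\epsilon$.

We work with $F$ from here on. A successful procedure must report a point in the *target* $\{\|y-z^*\|\le r_J\}$, because $\|g\|\ge2\epsilon$ elsewhere. In these units the noise level is $\nu=\kappa\sigma/(2\epsilon h')$ for KW and $\nu=\kappa\sigma/(2\epsilon)$ for RM. Define
$$(\Lambda,\gamma)=(d^2\nu^2,4)\ \text{ for KW},\qquad (d\nu^2,2)\ \text{ for RM},\qquad (1,0)\ \text{ for EX}.$$

We show that, for a small absolute constant $\delta\le1/40$, every procedure with $n\le\delta K\Lambda$ measurements reports a point in the target with probability at most $1/4$. This probability includes the randomness of $F$, so the same bound holds for some realization of $F$. The theorem then follows from $K\ge t/(4\ell_0)$.

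*Step 2: A neglected leaf.* Let $n_j(v)$ count the measurements in zone $j$ of the leaf $v$, and put
$$S_v=\sum_{j=1}^{J+1}r_j^\gamma\,\pi_j\,n_j(v).$$
A design point lies in zone 0 for at most one leaf. For $j\ge1$ it lies in zone $j$ for at most $\ell_j$ leaves. Indeed, for $j\le J$ these leaves all belong to one passage of level $j$, and for $j=J+1$ we have $K\le\ell_{J+1}$.

In each of the three models, the assumption on $p$ gives $1.58+\gamma\le0.243\,d$. Hence by (3.2a,b),
$$\sum_{j\ge1}\ell_jr_j^\gamma\pi_j\le\sum_{j\ge1}2(8r_j^{-0.007})^d\le\eta^d.\tag{4.1}$$
It follows that $\sum_v\{n_0(v)+\eta^{-d}S_v\}\le2n$ on every run. We may therefore fix a nonrandom leaf $v$ with
$$\mathbb E\{n_0(v)+\eta^{-d}S_v\}\le2\delta\Lambda.$$

Modify the procedure so that it stops, and reports the origin, just before a measurement would take the expression in braces above $20\delta\Lambda$. This rule uses only the design points. By Markov's inequality, it changes the run with probability at most $0.1$. Whatever measurements it receives, the modified procedure satisfies
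$$n_0(v)\le20\delta\Lambda,\qquad S_v\le\Lambda\eta^d.\tag{4.2}$$
It remains to show that the modified procedure succeeds with probability at most $0.15$.

Let $\mu(x)$ be the noise-free measurement of $F$ at $x$. Let $\mu'(x)$ equal $\mu(x)$ when $\tau\le e_0$, and equal the corresponding measurement of $F_v$ when $\tau>e_0$.

*Step 3: Exact measurements.* In the EX model, (4.2) gives $n_0(v)=0$. Run the procedure with answers $\mu'$. This run does not involve the fresh vectors. By Lemma 3 and (4.2), some design point lies in the support of $H_v$ with probability at most $\eta^d$. The report lies in the target with probability at most
$$(4r_J/W)^d\le\pi_{J+1}\le\eta^d.\tag{4.3}$$
If neither event occurs, the run with answers $\mu$ is identical and fails. The success probability is thus at most $2\eta^d$, which settles the EX case.

*Step 4: Removing the exit of the leaf.* Consider now KW and RM. Let $\xi_v$ be the vector of $v$, and adjoin a vector $\zeta$ to the hidden variables. We compare three laws.

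- Under $\mathbb P$ the measurement means are $\mu$. Here $\zeta=\xi_v+Z$, where $Z$ is uniform on the unit ball and independent of all the $\xi$'s and of the run.
- Under $\mathbb P'$ the hidden variables are as under $\mathbb P$, and the means are $\mu'$.
- Under $\mathbb P''$ the $\xi$'s keep their law, and $\zeta$ is independent of them and uniform on the ball of radius 2. The means $\mu''$ equal $\mu'$ outside zone 0 and are defined in zone 0 as follows.

In zone 0 the leaf has the form
$$Q\,\phi\big(\|y-c_0-w\xi_v\|^2/r_0^2\big).$$
Here $Q\le5\ell_1$ and $0\le w\le r_2/4$ depend only on $\tau$, while $c_0$ depends on $\tau$ and the old vectors. For RM, we obtain $\mu''$ by deleting this term. Then $\|\mu'-\mu''\|^2\le C^*$ for an absolute constant $C^*$ (which depends on $r_0$).

For KW, we obtain $\mu''$ by replacing the term with
$$Q\,\phi\big((\|y-c_0-w\zeta\|^2-w^2)/r_0^2\big).$$
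Write $\tilde y=y-c_0-w\xi_v$ and work under $\mathbb P'$. If $\|\tilde y\|\ge r_2$, both versions of the term vanish. Otherwise the arguments of $\phi$ differ by
$$\{2w\langle\tilde y,Z\rangle+w^2(1-\|Z\|^2)\}/r_0^2.$$
Now $\mathbb E\langle\tilde y,Z\rangle^2=\|\tilde y\|^2/(d+2)$ and $\mathbb E(1-\|Z\|^2)^2\le2/(d+2)$. Since $\phi$ is Lipschitz, the mean of $|\mu'-\mu''|^2$ over $Z$ is at most $C^*/d$, after enlarging $C^*$. Under $\mathbb P'$ the design points are independent of $Z$, so this bound applies to each of them.

In both models, the hidden variables contribute $d\log2$ to (2.1). Using (4.2), and taking $\delta$ small enough, we obtain
$${\rm KL}(\mathbb P'\|\mathbb P'')\le d\log2+10C^*\delta d\le d.\tag{4.4}$$

*Step 5: The rest of the valley is not seen.* For the design points $x_k$, put
$$X=\nu^{-2}\sum_k\|\mu(x_k)-\mu'(x_k)\|^2.$$
Let $\mathcal B$ be the event that $X>1/100$ or the report lies in the target.

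Under $\mathbb P''$ the fresh vectors are independent of the old vectors and the run. Lemma 3 and (4.2) give
$$\mathbb E''X\le\nu^{-2}\,\mathbb E''S_v\le d^2\eta^d.$$
With (4.3), this yields $\mathbb P''(\mathcal B)\le101d^2\eta^d\le e^{-20d}$. By (2.3) and (4.4), $\mathbb P'(\mathcal B)\le0.1$.

Finally, define a law $\mathbb P^*$ with the hidden variables of $\mathbb P$. It uses the means $\mu$ as long as the running sum in $X$, including the current design point, is at most $1/100$. Afterwards it uses $\mu'$. By (2.1), ${\rm KL}(\mathbb P'\|\mathbb P^*)\le1/200$. The laws $\mathbb P^*$ and $\mathbb P$ agree on subsets of $\{X\le1/100\}$. Hence (2.2) gives
$$\mathbb P(\mathcal B^c)=\mathbb P^*(\mathcal B^c)\ge\mathbb P'(\mathcal B^c)-0.05\ge0.85.$$
So the modified procedure succeeds with probability at most $0.15$, as required. ∎

## 5. Weight Estimation at the Minimax Rate

Subsection 5.1 shows that gradient smoothing matches Theorem 1 when $q=2$ or $3$. Subsection 5.2 treats higher smoothness and very low dimension.

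### 5.1. SA with a smoothed gradient approximation

We now use the notation of S&C. Starting from $\hat\theta_0=\bar\theta_0=G_0=0$, let
$$G_k=\rho G_{k-1}+(1-\rho)\hat g_k,\qquad \hat\theta_k=\hat\theta_{k-1}-aG_k,\tag{5.1a}$$
$$\bar\theta_k=\rho\bar\theta_{k-1}+(1-\rho)\hat\theta_{k-1}.\tag{5.1b}$$
In the RM model, $\hat g_k$ is the measurement at $\hat\theta_{k-1}$. In the KW model,
$$\hat g_k=\frac{Y_k^+-Y_k^-}{2c}\,\Delta_k,\tag{5.1c}$$
where $\Delta_k$ has independent symmetric $\pm1$ components and $Y_k^\pm$ are measurements at $\hat\theta_{k-1}\pm c\Delta_k$.

Equations (5.1a,c) are the algorithm of S&C with constant gains. Their convergence theorem lets the smoothing weight tend to 0, whereas we take it close to 1. Put $\Sigma=p^2\sigma^2/h^2$ for KW and $\Sigma=p\sigma^2$ for RM, and choose
$$c=h/\sqrt p,\qquad 1-\rho=\alpha=\epsilon^2/\Sigma,\qquad a=\alpha h/\epsilon,\qquad n=\lceil T/\alpha\rceil.\tag{5.2}$$
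The proof below compares an average of gradients with the gradient at the averaged point. This device comes from Cutkosky, Mehta and Orabona (2023) and Zhang and Cutkosky (2024).

**Theorem 2.** *Let $q\in\{2,3\}$ and let C.1–C.3 hold. There is $\epsilon_1=\epsilon_1(q,M,B,D,\sigma)>0$ such that, for all $p\ge1$ and $\epsilon\le\epsilon_1$, the choices (5.2) give*
$$\frac1n\sum_{k=1}^n\mathbb E\|g(\bar\theta_k)\|\le22\epsilon.$$
*Consequently $n_{\rm KW}(\epsilon)\le CTp^2\sigma^2/(\epsilon h)^2$ and $n_{\rm RM}(\epsilon)\le CTp\sigma^2/\epsilon^2$, with $C$ absolute.*

**Proof.** The Hessian is bounded by $M_2=M$ if $q=2$. If $q=3$, Taylor's formula for $g$ with a step of length $2\sqrt{B/M}$ gives the bound $M_2=2\sqrt{BM}$. Choose $\epsilon_1$, independently of $p$, so that
$$\alpha\le1\le T,\qquad M_2a\le1,\qquad Bh\le D,\qquad 2B^2h^2\le\sigma^2.$$

Write $\hat g_k=g(\hat\theta_{k-1})+b_k+w_k$, where $b_k$ is the conditional bias and $w_k$ is a martingale difference. We first show that
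$$\|b_k\|\le2\epsilon,\qquad \mathbb E\|w_k\|^2\le\Sigma.\tag{5.3}$$
This is immediate for RM. For KW,
$$\mathbb E\|\hat g_k\|^2\le\frac{p^2}{4h^2}(4B^2h^2+2\sigma^2)\le\Sigma.$$

For the KW bias, let $R(x)$ be $L(\hat\theta_{k-1}+x)$ minus its Taylor polynomial of degree $q-1$. That polynomial has degree at most two and contributes no bias. By symmetry, the $i$th component of $b_k$ is the mean over $\Delta$ of
$$\frac{R(c\Delta)-R(c\Delta^{(i)})}{2c\Delta_i},$$
where $\Delta^{(i)}$ is $\Delta$ with its $i$th sign reversed. On the ball of radius $h$ we have $\|\nabla R\|\le Mh^{q-1}$ and $\|\nabla^2R\|\le Mh^{q-2}$. The quotient therefore differs from $\partial_iR(c\Delta)$ by at most $cMh^{q-2}$. Hence
$$\|b_k\|\le Mh^{q-1}+\sqrt p\,cMh^{q-2}=2\epsilon,$$
which proves (5.3).

Next let $\Gamma=n^{-1}\sum_k\mathbb E\|G_k\|^2$. By (5.1a),
$$\|G_k\|^2=\rho\langle G_{k-1},G_k\rangle+\alpha\langle\hat g_k,G_k\rangle.$$
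Since $\sum_k\langle G_{k-1},G_k\rangle\le\sum_k\|G_k\|^2$, summation gives $\sum_k\|G_k\|^2\le\sum_k\langle\hat g_k,G_k\rangle$. Taylor's formula and C.2 give
$$\sum_k\langle g(\hat\theta_{k-1}),G_k\rangle\le\frac Da+\frac{M_2a}2\sum_k\|G_k\|^2.$$
Also $\mathbb E\langle w_k,G_k\rangle=\alpha\mathbb E\|w_k\|^2\le\epsilon^2$ and $D/(an)\le\epsilon^2$. Thus $\Gamma\le2\epsilon^2+\Gamma/2+2\epsilon\sqrt\Gamma$, and so
$$\Gamma\le25\epsilon^2.\tag{5.4}$$

Let $\omega_k$ be the probability measure with mass $\rho^k$ at the origin and mass $\alpha\rho^{k-i}$ at $\hat\theta_{i-1}$ for $1\le i\le k$. Its mean is $\bar\theta_k$. By (5.3) and the orthogonality of the $w_i$,
$$\mathbb E\Big\|\int g\,d\omega_k-G_k\Big\|\le\rho^kB+2\epsilon+\sqrt{\alpha\Sigma}.$$
The average of $\rho^kB$ over $k$ is at most $B/T\le\epsilon$. With (5.4), the average of $\mathbb E\|\int g\,d\omega_k\|$ is at most $9\epsilon$.

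Now put $v_k=\int\|\theta-\bar\theta_k\|^2d\omega_k$ and $d_k=\hat\theta_k-\bar\theta_k$. Then $d_k=\rho d_{k-1}-aG_k$, and
$$v_k=\rho v_{k-1}+\rho\alpha\|d_{k-1}\|^2,\qquad \|d_k\|^2\le\rho\|d_{k-1}\|^2+\alpha(a/\alpha)^2\|G_k\|^2.$$
Summing both recursions shows that the average of $\mathbb Ev_k$ is at most $(a/\alpha)^2\Gamma\le25h^2$.

The quantity $\|g(\bar\theta_k)-\int g\,d\omega_k\|$ is at most $M\sqrt{v_k}$ if $q=2$. It is at most $Mv_k/2$ if $q=3$, because the linear term integrates to zero. Its average expectation is therefore at most $12.5\epsilon$, which proves the first assertion.

For the second, run the algorithm with $\epsilon/44$ in place of $\epsilon$ and report $\bar\theta_k$ for a uniformly random $k$. Markov's inequality completes the proof. ∎

For the third-derivative case considered by S&C, with $p\ge24$ and $\epsilon$ small, Theorems 1 and 2 give
$$n_{\rm KW}(\epsilon)\asymp p^2\sigma^2DM^{3/2}\epsilon^{-9/2}$$
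with absolute constants. The best gradient norm that can be guaranteed after $n$ measurements thus has order $(p^2/n)^{2/9}$. This is slower than the familiar SPSA rate $n^{-1/3}$ at a nondegenerate minimum.

### 5.2. Higher smoothness and low dimension

For general $q$ we use a trust-region method with polynomial models. The EX case of the next result is due to Birgin et al. (2017).

**Proposition 1.** *For all $p\ge1$, $q\ge2$ and sufficiently small $\epsilon$,*
$$n_{\rm KW}(\epsilon)\le C_{p,q}\frac{T\sigma^2}{(\epsilon h)^2},\qquad n_{\rm RM}(\epsilon)\le C_{p,q}\frac{T\sigma^2}{\epsilon^2},\qquad n_{\rm EX}(\epsilon)\le C_qT.$$

**Proof.** Fix a finite subset of the unit ball on which interpolation by polynomials of degree at most $q-1$ is uniquely solvable. Scale it to the ball of radius $h_1$ about the current point $\theta_k$, and average $m$ measurements at each node.

For KW, let $\hat L$ interpolate the averages. For RM, let $\hat L$ be a polynomial of degree at most $q-1$ whose gradient fits them by least squares. Both fits are linear and reproduce the gradient of the Taylor polynomial. Hence the error $e=\sup\|\nabla\hat L-g\|$ over the ball satisfies
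$$\mathbb Ee\le C_{p,q}\Big(Mh_1^{q-1}+\frac{\sigma}{h_1\sqrt m}\Big)\ \text{ for KW},\qquad \mathbb Ee\le C_{p,q}\Big(Mh_1^{q-1}+\frac{\sigma}{\sqrt m}\Big)\ \text{ for RM}.$$
For EX, let $\hat L$ be the Taylor polynomial, so that $e\le Mh_1^{q-1}$ after one measurement. We obtain $\mathbb Ee\le\epsilon/16$ by taking $h_1$ to be a small multiple of $h$, with $m$ of order $\sigma^2/(\epsilon h)^2$ for KW and $\sigma^2/\epsilon^2$ for RM.

Let $\theta_{k+1}$ minimize $\hat L(\theta)+(\epsilon/2)\|\theta-\theta_k\|$ over the ball. If $\theta_{k+1}$ is interior, then $\|g(\theta_{k+1})\|\le\epsilon/2+e$. In every case,
$$L(\theta_{k+1})-L(\theta_k)\le(e-\epsilon/2)\|\theta_{k+1}-\theta_k\|.\tag{5.5}$$

Take $\lceil16D/(\epsilon h_1)\rceil$ steps. Summing (5.5) and using C.2 shows that a uniformly chosen step ends on the boundary with probability at most $1/8+1/8$. It has $e>\epsilon/2$ with probability at most $1/8$. Reporting its endpoint therefore succeeds with probability at least $5/8$. ∎

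The last result shows that the KW bound in Theorem 1 fails when $p$ is very small.

**Proposition 2.** *Fix $p,q,M,B,D,\sigma$ with $p(q-1)<3q$. Then $n_{\rm KW}(\epsilon)=O(\epsilon^{-3q/(q-1)+\beta})$ for some $\beta>0$.*

**Proof.** Let $h_1$ be as above, and put $k_0=\lceil h^{-1/2}\rceil$ and $w=\epsilon k_0h_1/16$. Then $w\asymp k_0h^q$. A ball of radius $k_0h_1$ can be covered by $O(k_0^{p(1-1/q)})$ balls whose radius is a small multiple of $w^{1/q}$. On each of these, interpolation from $O(w^{-2}\log(1/\epsilon))$ measurements estimates $L$ uniformly to within $w/2$. The failure probability can be made smaller than any fixed power of $\epsilon$.

Apply this around the current point. If the estimate somewhere in the large ball is more than $2w$ below the estimate at its center, move there and repeat. When all estimates are accurate, each move lowers $L$ by at least $w$. After at most $D/w+1$ rounds we reach a point $\theta$ with $L\ge L(\theta)-3w$ throughout its large ball.

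From there, take $k_0$ steps of the method in Proposition 1. Increase $m$ by a logarithmic factor, so that with high probability $e\le\epsilon/4$ at every step. If all steps ended on the boundary, (5.5) would lower $L$ by $4w$ within the large ball, which is impossible. Some step is therefore interior, and we report its endpoint.

A union bound covers all estimates used. The total number of measurements is
$$O\big(\{k_0^{p(1-1/q)-3}h^{-3q}+k_0h^{-2q}\}\log(1/\epsilon)\big).$$
This is smaller than $h^{-3q}$ by a power of $\epsilon$. ∎

## 6. Concluding Remarks

For smooth losses on $\mathbb R^p$ observed in Gaussian noise, the worst-case difficulty of finding a stationary point is fully present once $p\ge24$. In that range, with a bounded second or third derivative and small $\epsilon$, smoothed SPSA with averaged iterates is within a constant factor of the best possible procedure. Hessian estimation, adaptive designs and unlimited memory cannot improve its order. We have not shown that smoothing is the only way to attain this order.

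These are worst-case statements over C.1–C.3, and losses arising from a particular plant and network may be easier. The constants in Theorem 1 are extremely small, so the theorem identifies orders of growth and gives no practical sample sizes. The hard losses also extend over a distance of order $D/\epsilon$. The theorem therefore does not cover a fixed compact parameter set, where a preliminary grid search can lower the exponent (Vavasis (1993)).

Two questions remain. The first is the dependence on $p$ for noisy measurements when $q\ge4$. The second is the smallest dimension in which the full exponent holds. For noisy loss values and $q=3$, Proposition 2 and Theorem 1 place it between 5 and 24.
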